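# ON THE $O(1/n)$ RATE OF THE ALTERNATING DIRECTION METHOD WHEN ONLY PRESCRIBED ITERATES ARE KEPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that the mean of the first $n$ iterates of the alternating direction method, or of its linearized version, has accuracy $O(1/n)$. We ask how much of this survives when only $n/\kappa$ iterates are kept, at indices fixed before the problem is given. Let $1\le\kappa\le n^{1/3}$. For every choice of indices we construct a polyhedral problem, of dimension depending on $n$, on which every affine combination of the kept iterates has error at least of order $\kappa^{5/8}/n$. An explicit choice of indices and weights attains this order, up to a factor $(1+\log\kappa)^{3/4}$, on all convex problems with a saddle point and solvable subproblems. Equally spaced indices are not optimal: the best order they attain is $\kappa^{2/3}/n$.

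**Key words.** alternating direction method, split inexact Uzawa method, ergodic convergence rate, lower bound, subsampling

## 1. Introduction

The alternating direction method (ADM) of Glowinski and Marrocco [5] is a standard tool for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\theta_1,\theta_2$ are real-valued convex functions on Euclidean spaces, $\mathcal X,\mathcal Y$ are closed convex sets, and $b\in\mathbb R^m$. We consider it in the form studied by He and Yuan [7]:

$$\begin{aligned}
x^{k+1}&\in\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)+\tfrac\beta2\|Ax+By^k-b-\lambda^k/\beta\|^2+\tfrac12\|x-x^k\|_G^2\Big\},\\
y^{k+1}&\in\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)+\tfrac\beta2\|Ax^{k+1}+By-b-\lambda^k/\beta\|^2\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}\tag{1.2}$$

Here $\beta>0$ and $G$ is symmetric positive semidefinite. The original ADM has $G=0$, and the split inexact Uzawa method has $G=rI-\beta A^TA$.

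Theorem 4.1 of [7] gives accuracy $O(1/n)$ for a mean taken over all of the first $n$ iterations. This order is optimal, even among accelerated ADM-type methods [10]. For the last iterate, Davis and Yin [2] proved the rate $o(1/\sqrt n)$ and showed that its exponent is sharp in Hilbert space. A similar separation holds for the extragradient method [6]. More recently, Chen et al. [1] showed that the rate $O(1/n)$ does not extend to the KKT residual of the mean. General averages and extrapolations have been compared for gradient descent in [11].

To our knowledge, the literature does not say how much of the mean in [7] is needed. The question arises when iterates are recorded only at scheduled times. It also arises because a mean of many sparse or low-rank iterates loses that structure [10]. Suppose that a set $S$ of $s=n/\kappa$ indices is fixed in advance, and that the corresponding iterates may afterwards be combined with any weights. For $1\le\kappa\le n^{1/3}$, we obtain the following worst-case orders in the accuracy measure of [7].

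| Indices kept | Worst-case error |
|---|---|
| every $\kappa$th index | at least $\kappa/n$ |
| the best arithmetic progression of $s$ indices | $\kappa^{2/3}/n$ |
| the best set of $s$ indices | between $\kappa^{5/8}/n$ and $\kappa^{5/8}(1+\log\kappa)^{3/4}/n$ |

In particular, a prescribed set retains the rate $O(1/n)$ only if it contains a fixed proportion of all indices. The lower bounds hold for the original ADM and for the split inexact Uzawa method. The upper bound in the last row comes from the trapezoidal rule on indices whose gaps run repeatedly through

$$\tau^2\cdot\tau,\quad\tau^2(\tau+1),\quad\dots,\quad\tau^2(2\tau-1),$$

where $\tau$ is about $\kappa^{1/8}$.

Both directions rest on one property: the distance between two iterates a fixed number of steps apart has small total variation in time. For the upper bound, we combine this with van der Corput's inequality [9]. For the lower bound, we use the fooling-function method of quadrature theory [12]. The main difficulty is to make a fooling function appear as a coordinate of an ADM residual. We do so by adding coordinates that cancel its short-range correlations.

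## 2. Preliminaries

As in [7], put $u=(x,y)$, $w=(x,y,\lambda)$, $\theta(u)=\theta_1(x)+\theta_2(y)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$, and

$$F(w)=(-A^T\lambda,\,-B^T\lambda,\,Ax+By-b),\qquad H=\operatorname{diag}(G,\ \beta B^TB,\ \beta^{-1}I).$$

We assume that the subproblems in (1.2) are solvable and that there is a saddle point, that is, a point $w^*\in\Omega$ with

$$\theta(u)-\theta(u^*)+(w-w^*)^TF(w^*)\ge0\qquad\forall w\in\Omega.\tag{2.1}$$

Let $R=\|w^0-w^*\|_H>0$. The accuracy of $\bar w\in\Omega$ is measured by

$$\operatorname{Gap}(\bar w)=\sup\big\{\theta(\bar u)-\theta(u)+(\bar w-w)^TF(w)\ \big|\ w\in\Omega,\ \|w-w^*\|_H\le R\big\}.$$

Taking $w=(x^*,y^*,\lambda)$ and using (2.1), we get

$$\operatorname{Gap}(\bar w)\ge\sqrt\beta\,R\,\|A\bar x+B\bar y-b\|.\tag{2.2}$$

The points to be averaged are

$$\tilde w^k=\big(x^{k+1},\ y^{k+1},\ \lambda^k-\beta(Ax^{k+1}+By^k-b)\big).$$

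For any sequence write $\nabla f(k)=f(k)-f(k+1)$, and let $v^k=\nabla w^k$. Introduce the quadratic forms

$$c(w)=\lambda^TBy,\qquad q(w)=\|x\|_G^2+\beta^{-1}\|\lambda+\beta By\|^2=\|w\|_H^2+2c(w).$$

Inequality (3.10) and the proof of Lemma 3.2 in [7] state that, for all $w\in\Omega$,

$$\begin{aligned}\theta(\tilde u^k)-\theta(u)+(\tilde w^k-w)^TF(w)&\le(\tilde w^k-w)^THv^k\\&=\tfrac12\big(\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-q(v^k)\big).\end{aligned}\tag{2.3}$$

With $w=w^*$, this gives

$$\|w^k-w^*\|_H\le R,\qquad\sum_{k\ge0}q(v^k)\le R^2.\tag{2.4}$$

For a nonempty set $S\subset\{0,\dots,n-1\}$, define

$$\mathcal E_n(S)=\sup\ \inf\big\{\operatorname{Gap}(\bar w)/R^2\ \big|\ \bar w\in\Omega\cap\operatorname{aff}\{\tilde w^k:k\in S\}\big\}.$$

The supremum is over all problems, in all dimensions, and all runs of (1.2) satisfying our assumptions. The weights may therefore be negative and may depend on the problem. The theorem of He and Yuan yields $\mathcal E_n(\{0,\dots,s-1\})\le2/s$.

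Throughout, $n\ge16$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The constant $C$ is absolute, except that in section 4 and its applications it may depend on the parameter $g$ introduced there.

## 3. Some properties

This section prepares the upper bounds. Let $K=R^2/n$ and $n_0=\lceil n/2\rceil$. Define a bounded sequence on $\mathbb Z$ by $z^k=H^{1/2}w^{\max\{k,n_0\}}$, and put

$$\mu(i,j)=\big|\,\|z^i-z^j\|^2-\|z^{i+1}-z^{j+1}\|^2\,\big|.$$

The first estimate below is known [8]. We derive all three from the firm nonexpansiveness underlying the method (cf. [3]).

**Lemma 3.1.** *For all integers $k$ and $d$,*

$$\|\nabla z^k\|^2\lesssim K,\qquad\sum_i\|\nabla^2z^i\|^2\lesssim K,\qquad\sum_i\mu(i,i+d)\lesssim d^2K.\tag{3.1}$$

*Proof.* Let $i,j\ge1$, $\Delta=w^i-w^j$ and $\Delta^+=w^{i+1}-w^{j+1}$. We use the same notation for differences of other variables. For $k\ge1$, the vector $B^T\lambda^k$ is a subgradient at $y^k$ of $\theta_2$ restricted to $\mathcal Y$. Hence $c(\Delta)\ge0$. In the same way, the $x$-subproblem gives

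$$(A\Delta x^+)^T\Delta\tilde\lambda+(\Delta x^+)^TG(\Delta x-\Delta x^+)\ge0.$$

With $\zeta^k=\lambda^k+\beta By^k$, we have $\beta A\Delta x^+=\Delta\lambda-\Delta\zeta^+$ and $\Delta\tilde\lambda=\Delta\zeta^+-\beta B\Delta y$. Substitution yields

$$q(\Delta)-q(\Delta^+)\ge q(\Delta-\Delta^+)+2c(\Delta).\tag{3.2}$$

Thus $q(v^k)$ is nonincreasing for $k\ge1$, and (2.4) gives $\|v^k\|_H^2\le q(v^k)\le R^2/k$. This proves the first estimate.

Let $d\ge1$. By (3.2), the sequence $q(w^i-w^{i+d})$, $i\ge n_0$, decreases from a value at most $2d^2K$, and

$$\sum_{i\ge n_0}\big(q(v^i-v^{i+d})+2c(w^i-w^{i+d})\big)\le2d^2K.\tag{3.3}$$

Since $\|\cdot\|_H^2=q-2c$, it follows that $\sum_{i\ge n_0}\mu(i,i+d)\le6d^2K$. At most $d$ further terms are nonzero, and each is $\lesssim dK$ by the first estimate. This proves the third estimate, the case $d<0$ being symmetric.

Finally, the parallelogram identity for $c$ gives $-c(v^i-v^{i+1})\le c(v^i+v^{i+1})$. Therefore

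$$\|v^i-v^{i+1}\|_H^2\le q(v^i-v^{i+1})+2c(w^i-w^{i+2}).$$

Sum over $i\ge n_0$ and use (3.3) with $d=1,2$. The remaining term, $i=n_0-1$, is covered by the first estimate. ∎

Next, we reduce the accuracy of a thinned mean to a quadrature error. Take a pattern of integers $0=k_0<\dots<k_\tau=T$ and an integer $N\ge1$ with $NT\le n/2-1$. We repeat the pattern from each of the indices $i_p=n-1-(N-p)T$, $0\le p<N$. The coarse and fine trapezoidal sums are

$$\begin{aligned}\mathcal Tf(i)&=\sum_{j=0}^{\tau-1}\frac{k_{j+1}-k_j}2\big(f(i+k_j)+f(i+k_{j+1})\big),\\ \mathcal T_0f(i)&=\sum_{k=0}^{T-1}\frac{f(i+k)+f(i+k+1)}2.\end{aligned}$$

The point

$$\bar w=\frac1{NT}\sum_{p=0}^{N-1}\mathcal T\tilde w(i_p)\tag{3.4}$$

is a convex combination of $N\tau+1$ iterates.

**Lemma 3.2.** *Let $Q=(\mathcal T-\mathcal T_0)\nabla z$. The point (3.4) satisfies*

$$\operatorname{Gap}(\bar w)\lesssim\frac{R^2}{NT}+TK+\frac R{T\sqrt N}\Big(\sum_p\|Q(i_p)\|^2\Big)^{1/2}.$$

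*Proof.* Fix $w\in\Omega$ with $\|w-w^*\|_H\le R$, and let $e(k)=(\tilde w^k-w)^THv^k$. By convexity and (2.3), it suffices to bound $(NT)^{-1}\sum_p\mathcal Te(i_p)$.

Telescoping (2.3) gives $\sum_p\mathcal T_0e(i_p)\le2R^2$. Since $\tilde w^k-w^{k+1}=(0,0,\beta B(y^{k+1}-y^k))$, we have $\|\tilde w^k-w^{k+1}\|_H\le\|v^k\|_H$. Hence (3.1) gives

$$|e(k)-(w^{i_p}-w)^THv^k|\lesssim TK\qquad(i_p\le k\le i_p+T).$$

It follows that $|(\mathcal T-\mathcal T_0)e(i_p)|\lesssim R\|Q(i_p)\|+T^2K$. Sum over $p$ and apply the Cauchy–Schwarz inequality. ∎

To estimate $Q$, we separate frequencies. The symbol $\hat a$ of a real sequence $a$ is defined by $a*e^{\mathrm i\omega\cdot}=\hat a(\omega)e^{\mathrm i\omega\cdot}$, $|\omega|\le\pi$. For $\ell\ge1$, call $a$ an *$\ell$-kernel* if $\hat a$ is smooth and periodic, is supported in $1/(4\ell)\le|\omega|\le\pi/\ell$, and satisfies $|\hat a^{(j)}|\lesssim\ell^j$ for $0\le j\le6$. Then $\sum_pa(p)=0$, and integration by parts gives

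$$|a(p)|\lesssim\varrho(p):=\ell^{-1}(1+|p|/\ell)^{-6}.$$

Put $\bar\mu(i,j)=\sum_{i',j'}\varrho(i-i')\varrho(j-j')\mu(i',j')$.

**Lemma 3.3.** *Let $a,a'$ be $\ell$-kernels, and let $\Psi(i,j)=\langle(a*z)(i),(a'*z)(j)\rangle$.*

(i) *We have $|\Psi(i+1,j+1)-\Psi(i,j)|\lesssim\bar\mu(i,j)$.*

(ii) *Let $\Lambda\ge\ell$, and let $\mathcal P$ be a set of pairs $(i,j)$ with $|i-j|\le\Lambda$. Suppose that, for each $i$, the corresponding indices $j$ are at least $\ell$ apart. Then $\sum_{\mathcal P}\bar\mu\lesssim K\Lambda^3/\ell$.*

(iii) *If the integer intervals $I_p$ have bounded overlap and at least $\Lambda\ge1$ points each, then*
$$\sum_p\max_{I_p}\|a*z\|^2\lesssim K\ell^2(1+\ell^2/\Lambda).$$

*Proof.* Both kernels have sum zero, so

$$\Psi(i,j)=-\tfrac12\sum_{p,p'}a(p)a'(p')\|z^{i-p}-z^{j-p'}\|^2.$$

This gives (i). For $(i,j)\in\mathcal P$ we have

$$1+|i'-j'|/\Lambda\le2(1+|i-i'|/\ell)(1+|j-j'|/\ell).$$

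By the separation assumption, $\sum_{\mathcal P}(1+|i-i'|/\ell)^{-2}(1+|j-j'|/\ell)^{-2}\lesssim\ell$. The coefficient of $\mu(i',j')$ in $\sum_{\mathcal P}\bar\mu$ is therefore $\lesssim\ell^{-1}(1+|i'-j'|/\Lambda)^{-4}$. Now (ii) follows from (3.1) and $\sum_dd^2(1+|d|/\Lambda)^{-4}\lesssim\Lambda^3$.

Apply (i) and (ii) on the diagonal, with $a'=a$ and $\Lambda=\ell$. They show that $\|a*z\|^2$ has total variation $\lesssim K\ell^2$. Its sum over $\mathbb Z$ is $\lesssim K\ell^4$, by Parseval's identity, (3.1), and $|\hat a(\omega)|\lesssim\ell^2|1-e^{\mathrm i\omega}|^2$. The maximum on an interval is at most the mean plus the variation there, which proves (iii). ∎

The following lemma is the key to the upper bound.

**Lemma 3.4.** *Let $\tau$ be a power of two, $h=\tau^3$, and $k_{j+1}-k_j=\tau^2(\tau+j)$. Then*

$$\Big(\sum_p\|Q(i_p)\|^2\Big)^{1/2}\lesssim(Kh^3)^{1/2}\log(2h).$$

*Proof.* If $\tau=1$, then $Q=0$, so let $\tau\ge2$. The gaps lie in $[h,2h]$, and $\tau h\le T\le\frac32\tau h$.

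Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $m_1(\omega)=1-\chi(2\omega)$ and $m_\ell(\omega)=\chi(\ell\omega)-\chi(2\ell\omega)$ for $\ell=2,4,\dots,h/2$. Splitting $\nabla z$ according to $1=\chi(h\omega)+\sum_\ell m_\ell(\omega)$ gives $Q=Q_0+\sum_\ell Q_\ell$.

*Step 1: low frequencies.* The symbol of $\mathcal T-\mathcal T_0$ is

$$\frac1{2\mathrm i}\sum_{j<\tau}c_j\big(e^{\mathrm i\omega k_{j+1}}-e^{\mathrm i\omega k_j}\big),\qquad c_j=(k_{j+1}-k_j)\cot\frac{(k_{j+1}-k_j)\omega}2-\cot\frac\omega2 .$$

On $(0,1]$, the function $t\cot t=1-O(t^2)$ is decreasing. Hence, for $0<|\omega|\le1/h$, the $c_j$ are monotone in $j$ and $|c_j|\lesssim h^2|\omega|$. Summation by parts bounds the symbol by $Ch^2|\omega|$.

Parseval's identity and (3.1) now give $\|Q_0\|_2^2\lesssim Kh^4$ and $\|\nabla Q_0\|_2\le\|Q_0\|_2/h$. Consequently,

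$$\sum_p\|Q_0(i_p)\|^2\le T^{-1}\|Q_0\|_2^2+2\|Q_0\|_2\|\nabla Q_0\|_2\lesssim Kh^3.$$

*Step 2: reduction at scale $\ell$.* Let $a$ be the $\ell$-kernel with symbol $\ell(1-e^{\mathrm i\omega})m_\ell(\omega)$, and put $Z=a*z$. Then $Q_\ell=\ell^{-1}(\mathcal T-\mathcal T_0)Z$.

The sum $\ell^{-1}\mathcal T_0Z(i_p)$ telescopes to four values, at points of $[i_p,i_p+T+1]$, of the convolution of $z$ with the $\ell$-kernel of symbol $m_\ell$. By Lemma 3.3(iii), its squared norms have sum $\lesssim Kh^3$.

Write $\mathcal TZ(i)=h\sum_{j=0}^\tau\nu_jZ(i+k_j)$. The $\nu_j$ lie in $[0,2]$ and increase for $j<\tau$. We claim that

$$W:=\sum_p\Big\|\sum_j\nu_jZ(i_p+k_j)\Big\|^2\lesssim Kh\ell^2\Big(1+\frac\ell h\log h\Big).\tag{3.5}$$

This gives $\sum_p\|Q_\ell(i_p)\|^2\lesssim Kh^3(1+(\ell/h)\log h)$. Summing square roots over the dyadic values $\ell<h$ then proves the lemma.

Take the integer $\sigma=\max\{1,\tau\ell^2/h^2\}\le\tau$. For vectors $X_0,\dots,X_\tau$, extended by zero, apply Cauchy–Schwarz to $\sigma\sum_jX_j=\sum_j(X_j+\dots+X_{j+\sigma-1})$. This is van der Corput's argument, and it gives

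$$W\lesssim\frac\tau\sigma\sum_{t=0}^{\sigma-1}C_t,\qquad C_t=\sum_p\Big|\sum_{j=0}^{\tau-t}\nu_j\nu_{j+t}\langle Z(i_p+k_j),Z(i_p+k_{j+t})\rangle\Big|.$$

By Lemma 3.3(iii), $C_0\lesssim K\ell^2(1+\ell^2/h)$. Since $\tau/\sigma=\min\{\tau,h^2/\ell^2\}$, we get $(\tau/\sigma)C_0\lesssim Kh\ell^2$. This proves (3.5) when $\sigma=1$.

*Step 3: correlations.* Let $\sigma\ge2$, so that $\ell^2\ge2\tau^5\ge T$ and $\tau/\sigma=h^2/\ell^2$. For $1\le t<\sigma$, put $\eta=t\tau^2\le\ell$. As $\hat a$ is supported in $1/(4\ell)\le|\omega|\le1/\ell$, the symbol

$$\hat a'(\omega)=\frac{\eta\,\hat a(\omega)}{\ell\,(e^{\mathrm i\eta\omega}-1)}$$

defines an $\ell$-kernel, with constants independent of $t$. With $\Psi$ as in Lemma 3.3,

$$\langle Z(i),Z(i')\rangle=\frac\ell\eta\big(\Psi(i,i'+\eta)-\Psi(i,i')\big).$$

Define $k_{\tau+1}$ by the same gap formula, and let $\Psi_{p,j}=\Psi(i_p+k_j,i_p+k_{j+t})$. The linear growth of the gaps means that

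$$(k_j,\ k_{j+t}+\eta)+(k_{j+1}-k_j)(1,1)=(k_{j+1},\ k_{j+t+1}).$$

Moving along this diagonal and using Lemma 3.3(i), we obtain

$$\langle Z(i_p+k_j),Z(i_p+k_{j+t})\rangle=\frac\ell\eta\big(\Psi_{p,j+1}-\Psi_{p,j}+E_{p,j,t}\big),\tag{3.6}$$

where

$$|E_{p,j,t}|\lesssim\sum_{i=i_p+k_j}^{i_p+k_{j+1}-1}\bar\mu(i,\ i+k_{j+t+1}-k_{j+1}).$$

The sequence $j\mapsto\nu_j\nu_{j+t}$ has bounded variation. Summation by parts, Cauchy–Schwarz, and Lemma 3.3(iii) on the intervals $[i_p,i_p+2T]$ show that the differences in (3.6) contribute to $C_t$ at most a constant times

$$\frac\ell\eta\sum_p\max_j|\Psi_{p,j}|\lesssim\frac\ell\eta\cdot\frac{K\ell^4}T\lesssim\frac{K\ell^5}{th^2}.$$

Their total contribution to $W$ is $\lesssim K\ell^3\log h$.

For the errors, group the values of $t$ into dyadic ranges $t_0\le t<2t_0$. The index $i$ determines $p$ and $j$. For fixed $i$, the lags $k_{j+t+1}-k_{j+1}$ are at least $h$ apart and at most $4t_0h$. By Lemma 3.3(ii), one range contributes to $\sum_tC_t$ at most a constant times

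$$\frac\ell{t_0\tau^2}\cdot\frac{K(t_0h)^3}\ell=K\tau h^2t_0^2.$$

The errors therefore contribute $\lesssim(\tau/\sigma)K\tau h^2\sigma^2=Kh\ell^2$ to $W$. This proves (3.5). ∎

## 4. Some constructions

We now prepare the lower bounds. Fix $g\ge0$ and put $r=1+g$. We apply (1.2), with $\beta=1$ and $G=gI$, to problems of the form

$$\min\{\theta_1(x)\mid x-(y,0)=0,\ x\in\mathbb R^{2D},\ y\in\mathbb R^D\},\tag{4.1}$$

where $\theta_1$ is a maximum of finitely many affine functions. This is the original ADM if $g=0$, and the split inexact Uzawa method with parameter $r$ if $g>0$.

In this section, $z^{-1},\dots,z^n$ denotes a sequence in some $\mathbb R^D$, and $d^k=\nabla z^k$. Let $\mathcal I=\{0,\dots,n-1\}\cup\{*\}$, with the convention that every vector whose index involves $*$ is zero. Call $z$ *admissible* if

$$\langle d^i-d^j,z^{i+1}-z^{j+1}\rangle\ge g\langle d^{i-1}-d^i,d^j-d^i\rangle\qquad\forall i,j\in\mathcal I.\tag{4.2}$$

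For a real sequence $f$, let $\mathcal N(f)$ be the infimum of $\|e\|\max_k\|z^k\|$ over all admissible $z$ and vectors $e$ such that $\langle d^k,e\rangle=f(k)$ for $0\le k<n$.

Admissibility is preserved by scaling and by direct sums. Scaling two representations so that each has $\|e\|=\max_k\|z^k\|$, and taking their direct sum, we obtain

$$\mathcal N(f_1+f_2)\le\mathcal N(f_1)+\mathcal N(f_2).\tag{4.3}$$

The next lemma turns admissible sequences into ADM runs by convex interpolation (cf. [13]). For $g=0$, the function used is the Fitzpatrick function [4] of a finite monotone set.

**Lemma 4.1.** *Suppose that $f=1$ on $S$ and $\mathcal N(f)<\Lambda$. Then there are a problem (4.1) and a starting point such that $\operatorname{Gap}(\bar w)\gtrsim R^2/\Lambda$ whenever $\bar x\in\operatorname{aff}\{\tilde x^k:k\in S\}$, whatever $\bar y$ and $\bar\lambda$ are.*

*Proof.* Choose $z$ and $e$ representing $f$, with $\|e\|\max_k\|z^k\|<\Lambda$. Set

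$$x^k=(z^k,\sqrt r\,d^{k-1}),\qquad y^k=z^k,\qquad\lambda^k=(0,\sqrt r\,z^k).$$

For $i\in\mathcal I$, define

$$p^i=\big(rd^i,\ \sqrt r\,(z^{i+1}+g(d^{i-1}-d^i))\big),\qquad l_i(x)=r\langle d^i,z^{i+1}\rangle+\langle p^i,x-x^{i+1}\rangle,$$

and let $\theta_1=\max_{i\in\mathcal I}l_i$. Expansion shows that $l_j(x^{j+1})-l_i(x^{j+1})$ is $r$ times the left side of (4.2) minus its right side. Hence $p^j\in\partial\theta_1(x^{j+1})$ for every $j\in\mathcal I$. The case $j=*$ shows that $w^*=0$ satisfies (2.1).

For $0\le k<n$ we have

$$p^k+\big(x^{k+1}-(y^k,0)-\lambda^k\big)+g(x^{k+1}-x^k)=0.$$

Thus $x^{k+1}$ is the unique solution of the $x$-subproblem. The other two updates return $y^{k+1}$ and $\lambda^{k+1}$, so these are the iterates of (1.2).

Here $R^2=2r\|z^0\|^2+gr\|d^{-1}\|^2\lesssim\max_k\|z^k\|^2$. Also $R>0$, by (2.4) and $f=1$ on $S$. If $\bar x=\sum_{k\in S}\alpha_kx^{k+1}$ with $\sum\alpha_k=1$, then (2.2) gives

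$$\operatorname{Gap}(\bar w)\ge R\Big\|\sum_{k\in S}\alpha_kd^k\Big\|\ge\frac R{\|e\|}\gtrsim\frac{R^2}\Lambda.\qquad∎$$

Let $L$ be the largest power of two not exceeding $\sqrt n$. A *block* is an integer interval $[pL,(p+1)L)$. Put $\delta_{ij}=\min\{1,|i-j|/L\}$. We show that a sequence whose distances are nearly invariant under time shifts can be completed to an admissible one.

**Lemma 4.2.** *Let $(\xi^k)_{k\in\mathbb Z}$ be a sequence in a Euclidean space that vanishes for large $k$. Suppose that $\nabla\xi$ is supported in $N$ blocks and has first coordinate $f$, and that*

$$\big|\,\|\xi^i-\xi^j\|^2-\|\xi^{i+1}-\xi^{j+1}\|^2\,\big|+\|\nabla\xi^i-\nabla\xi^j\|^2\le\Gamma\delta_{ij}^2\qquad\forall i,j\in\mathbb Z.\tag{4.4}$$

*Then $\mathcal N(f)\lesssim(NL\Gamma)^{1/2}$.*

*Proof.* By scaling, assume $NL\Gamma=1$. Taking $j$ large shows that (4.4) also holds for $j=*$, with $\delta_{i*}=1$. Summing over the $N$ blocks then gives $\|\xi^k\|\le1$.

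Let $0<\varepsilon\le1/8$, to be fixed at the end. Until then, all constants are absolute. Put $\omega=\varepsilon^2/L$ and $\hat\delta_{ij}=\min\{1,\omega|i-j|\}\ge\varepsilon^2\delta_{ij}$. Define

$$\gamma_k=\frac{\omega^2}\varepsilon+\frac{\varepsilon\omega}N\sum_pe^{-\omega|k-pL|},$$

where $pL$ runs over the left ends of the $N$ blocks. Then

$$\frac{\omega^2}\varepsilon\le\gamma_k\le2\varepsilon\omega,\qquad\sum_{k=-1}^{n-1}\gamma_k\le4\varepsilon,\qquad|\gamma_i-\gamma_j|\le(\gamma_i+\gamma_j)\hat\delta_{ij}.$$

On those blocks we also have $\gamma_k\gtrsim\varepsilon^3\Gamma$. Set $\rho_{-1}=1$ and $\rho_{k+1}=\rho_k-\gamma_k$. For indices between $-1$ and $n$, we have $\frac12\le\rho_k\le1$ and $|\rho_i-\rho_j|\le4\varepsilon\hat\delta_{ij}$.

The Gaussian kernel is positive definite, so there are unit vectors $\psi^{-1},\dots,\psi^n$ with $\langle\psi^i,\psi^j\rangle=e^{-\omega^2(i-j)^2}$. They satisfy

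$$\hat\delta_{ij}^2\le\|\psi^i-\psi^j\|^2\le2\hat\delta_{ij}^2,\qquad\|\nabla^2\psi^k\|^2=6-8e^{-\omega^2}+2e^{-4\omega^2}\lesssim\omega^4.$$

In particular, $\|\nabla\psi^i-\nabla\psi^j\|\lesssim\omega\hat\delta_{ij}$. Put $c^k=\rho_k\psi^k$ and $\Theta_{ij}=(\gamma_i+\gamma_j)\hat\delta_{ij}^2$. We use the identities

$$\|c^i-c^j\|^2=(\rho_i-\rho_j)^2+\rho_i\rho_j\|\psi^i-\psi^j\|^2,\qquad\nabla c^k=\gamma_k\psi^k+\rho_{k+1}\nabla\psi^k.$$

When both indices increase by one, $\rho_i\rho_j$ decreases by at least $(\gamma_i+\gamma_j)/2$, while $(\rho_i-\rho_j)^2$ changes by at most $8\varepsilon\Theta_{ij}$. Hence

$$\begin{aligned}\|c^i-c^j\|^2-\|c^{i+1}-c^{j+1}\|^2&\ge(\tfrac12-C\varepsilon)\Theta_{ij},\\ \|\nabla c^i-\nabla c^j\|^2&\le C\omega^2\hat\delta_{ij}^2\le C\varepsilon\Theta_{ij}.\end{aligned}$$

These bounds also hold for $j=*$, with $\gamma_*=0$ and $\hat\delta_{i*}=1$.

Now let $z^k=(c^k,\varepsilon^4\xi^k)$. The left side of (4.4) vanishes unless $i$ or $j$ lies in one of the $N$ blocks, so it is always at most $C\varepsilon^{-7}\Theta_{ij}$. Thus $\|d^i-d^j\|^2\le C\varepsilon\Theta_{ij}$, and

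$$\begin{aligned}2\langle d^i-d^j,z^{i+1}-z^{j+1}\rangle&=\|z^i-z^j\|^2-\|z^{i+1}-z^{j+1}\|^2-\|d^i-d^j\|^2\\&\ge(\tfrac12-C\varepsilon)\Theta_{ij}.\end{aligned}$$

For $i\ne*$ and $j\ne i$, we have $\Theta_{i-1,i}\lesssim\gamma_i\omega^2\le\Theta_{ij}$. The right side of (4.2) is then at most $Cg\varepsilon\Theta_{ij}$, and in the other cases it is zero. So $z$ is admissible when $\varepsilon$ is a sufficiently small absolute multiple of $1/(1+g)$. Since $\|z^k\|\le2$, we obtain $\mathcal N(f)\le2\varepsilon^{-4}$. ∎

We apply this to two kinds of sequences. Let $\varphi_\ell$ be the threefold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. It is supported in $[0,3\ell)$, and Young's inequality gives

$$\|\nabla\varphi_\ell\|_1\le2/\ell,\qquad\|\nabla^j\varphi_\ell\|_2^2\lesssim\ell^{-1-2j}\quad(j=0,1,2).\tag{4.5}$$

**Lemma 4.3.** (i) *If $0\le f\le1$, $|\nabla f|\lesssim1/L$, and $f$ is supported in $N$ blocks, then $\mathcal N(f)\lesssim NL$.*

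(ii) *If $1\le\ell\le L$, and $a$ is a real sequence supported in $N$ blocks with $|a|\lesssim\ell$, then*

$$\mathcal N\big(\nabla(\varphi_\ell*a)\big)^2\lesssim NL\,n\,\big(\ell^{-5/3}+L^{-2/3}\ell^{-1/3}\big).$$

*Proof.* For (i), take $\xi^k=\sum_{j\ge k}f(j)$. Then $|\xi^i-\xi^j|\le NL\delta_{ij}$ and $|f(i)-f(j)|\lesssim\delta_{ij}$. So (4.4) holds with $\Gamma\lesssim NL$.

For (ii), let $T\in[\ell,L]$, $\Lambda=17T\|a\|_\infty^2$, and $\chi(p)=(1-\operatorname{dist}(p,\operatorname{supp}a)/L)_+$. The finitely supported symmetric matrix

$$\Lambda\chi(p)\mathbf 1_{p=p'}-a(p)a(p')\mathbf 1_{|p-p'|\le8T}$$

is diagonally dominant with nonnegative diagonal. It is therefore the Gram matrix of some vectors $a'(p)$. The vectors $\mathbf a(p)=(a(p),a'(p))$ satisfy

$$\langle\mathbf a(p),\mathbf a(p')\rangle=\Lambda\chi(p)\mathbf 1_{p=p'}+a(p)a(p')\mathbf 1_{|p-p'|>8T}.\tag{4.6}$$

Take $\xi=\varphi_\ell*\mathbf a$. Then $\nabla\xi$ is supported in $O(N)$ blocks, and its first coordinate is $\nabla(\varphi_\ell*a)$. The two quadratic expressions in (4.4) are linear in the Gram matrix (4.6), so we may treat its two terms separately.

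Write $\varphi=\varphi_\ell$. The first term of (4.6) contributes, respectively,

$$\Lambda\sum_p\nabla\chi(p)\big(\varphi(i-p)-\varphi(j-p)\big)^2\quad\text{and}\quad\Lambda\sum_p\chi(p)\big(\nabla\varphi(i-p)-\nabla\varphi(j-p)\big)^2.$$

By (4.5), their absolute values are at most a constant times

$$T\ell^2\Big(\frac1{L\ell}+\frac1{\ell^3}\Big)\min\Big\{1,\frac{|i-j|^2}{\ell^2}\Big\}\le L^2\Big(\frac T{L\ell}+\frac T{\ell^3}\Big)\delta_{ij}^2.$$

Let $P(i,j)$ be the contribution of the second term of (4.6) to $\langle\xi^i,\xi^j\rangle$. It vanishes for $|i-j|\le5T$. By (4.5), it changes by $O(\ell)$ when either argument changes by one. Its contributions to (4.4) are thus zero for $|i-j|\le T$ and $O(\ell)$ otherwise. They are therefore $\lesssim\ell(L/T)^2\delta_{ij}^2$.

Consequently, (4.4) holds with

$$\Gamma\lesssim n\Big(\frac\ell{T^2}+\frac T{L\ell}+\frac T{\ell^3}\Big).$$

Choose $T=\min\{\ell^{4/3},L^{1/3}\ell^{2/3}\}$ and apply Lemma 4.2. ∎

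## 5. The main results

In this section $n\ge16$, $s$ is an integer with $n^{2/3}\le s\le n$, and $\kappa=n/s$. We begin with the lower bound.

**Theorem 5.1.** *For each $g\ge0$ there is $c_g>0$ with the following property. For every nonempty $S\subset\{0,\dots,n-1\}$ with $|S|\le s$, there are a problem (4.1) and a starting point for (1.2), with $\beta=1$ and $G=gI$, such that*

$$\operatorname{Gap}(\bar w)\ge c_g\,\frac{\kappa^{5/8}R^2}n\qquad\text{whenever }\bar x\in\operatorname{aff}\{\tilde x^k:k\in S\}.$$

*Proof.* By Lemma 4.1, it suffices to find $f$ with $f=1$ on $S$ and $\mathcal N(f)\lesssim n\kappa^{-5/8}$.

Consider the blocks $J$ that meet $[-3L,n)$. Their number is $\lesssim n/L\lesssim s$. Put $s_J=|S\cap J|+1$, so that $\sum_Js_J\lesssim s$. For every $\ell\ge1$, it follows that

$$\text{the blocks with }L<12\ell s_J\text{ have total length}\ \lesssim\min\{s\ell,n\}.\tag{5.1}$$

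Let $h=\kappa^{3/8}$. Call $J$ *dense* if $L<12hs_J$, and *sparse* otherwise. Let $U$ be the union of the dense blocks.

For sparse $J$, let $\ell_J$ be the power of two with $6\ell_Js_J\le L<12\ell_Js_J$. Then $h<\ell_J<L$. Let $V_J$ be the set of $p$ such that $[p,p+3\ell_J)$ lies in $J$ and misses $S$. We have $|V_J|\ge L-3\ell_Js_J\ge L/2$. Hence $\pi_J=(L/|V_J|)\mathbf 1_{V_J}$ is bounded by $2$ and has sum $L$, and $\varphi_{\ell_J}*\pi_J$ vanishes on $S$. Define

$$f=\varphi_L*\mathbf 1_U+\sum_{J\text{ sparse}}\big(\varphi_L*\mathbf 1_J-\varphi_{\ell_J}*\pi_J\big).$$

The sum of $\varphi_L*\mathbf 1_J$ over all our blocks equals $1$ on $[0,n)$. Thus $f=1$ on $S$.

With $\ell$ running over powers of two, we have

$$\varphi_L*\mathbf 1_J-\varphi_{\ell_J}*\pi_J=\varphi_L*(\mathbf 1_J-\pi_J)+\sum_{\ell_J\le\ell<L}(\varphi_{2\ell}-\varphi_\ell)*\pi_J.$$

The sequence $\mathbf 1_J-\pi_J$ has sum zero, so it equals $\nabla a$ for some $a$ supported in $J$ with $|a|\le L$. Also, $\varphi_{2\ell}$ is the convolution of $\varphi_\ell$ with a probability distribution on $\{0,\ell,2\ell,3\ell\}$. Hence $\varphi_{2\ell}-\varphi_\ell=\nabla(\varphi_\ell*\eta_\ell)$, where $0\le\eta_\ell\le1$ and $\eta_\ell$ is supported in $[1,3\ell]$. Collecting terms of equal scale gives

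$$f=\varphi_L*\mathbf 1_U+\sum_{h<\ell\le L}\nabla(\varphi_\ell*a_\ell),\qquad|a_\ell|\le6\ell.$$

By (5.1), $|U|\lesssim sh$, and $a_\ell$ is supported in blocks of total length $\lesssim\min\{s\ell,n\}$. Lemma 4.3 and (4.3) yield

$$\begin{aligned}\mathcal N(f)&\lesssim sh+\sum_{h<\ell\le L}\Big(n\min\{s\ell,n\}\big(\ell^{-5/3}+L^{-2/3}\ell^{-1/3}\big)\Big)^{1/2}\\&\lesssim sh+\sqrt{ns}\,h^{-1/3}+\sqrt{ns}\,(\kappa/L)^{1/3}.\end{aligned}$$

Here the two geometric sums are dominated by $\ell\asymp h$ and $\ell\asymp\kappa$, respectively. The first two terms in the last line equal $n\kappa^{-5/8}$. The third is at most of that order, because $\kappa h\le n^{11/24}\lesssim L$. ∎

For $g=0$, other ways of processing the kept iterates do not help either. Append to $x$ a coordinate that enters neither the objective nor the constraint. Let $\mathcal X_\pm$ be the convex hull of $(0,\pm1)$ and the points $(x^{k+1},\pm\mathbf 1_{k\notin S})$, $0\le k<n$. This gives two problems, with valid runs that agree at the start and at the indices in $S$. A deterministic rule that learns about $\mathcal X$ only through those iterates returns the same point for both. If this point lies in both $\mathcal X_+$ and $\mathcal X_-$, its last coordinate is zero. It is then a convex combination of the kept iterates, and the same lower bound applies.

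Next, we show that the exponent $5/8$ is attained.

**Theorem 5.2.** *Let $\tau$ be the largest power of two with $\tau^4\le\max\{1,\sqrt\kappa/(1+\log\kappa)\}$. Let $k_{j+1}-k_j=\tau^2(\tau+j)$ and $N=\lfloor s/(4\tau)\rfloor$. Then (3.4) is a convex combination of at most $s$ iterates, with indices and weights depending only on $n$ and $s$. Under the assumptions of section 2, it satisfies*

$$\operatorname{Gap}(\bar w)\lesssim\frac{\kappa^{5/8}(1+\log\kappa)^{3/4}R^2}n.$$

*Consequently,*

$$\frac{\kappa^{5/8}}n\lesssim\min_{|S|\le s}\mathcal E_n(S)\lesssim\frac{\kappa^{5/8}(1+\log\kappa)^{3/4}}n.$$

*Proof.* Since $\tau\le\kappa^{1/8}$, we have $s/\tau\ge n^{5/8}\ge4$. Hence $N\ge1$, $N\asymp s/\tau$, and $N\tau+1\le s$. Moreover, $T\asymp\tau^4$ and $NT\le\frac38s\tau^3\le\frac38n\le n/2-1$. Lemmas 3.2 and 3.4 give

$$\operatorname{Gap}(\bar w)\lesssim\frac{R^2}n\Big(\frac\kappa{\tau^3}+\tau^4+\sqrt\kappa\,\tau\log(2\tau)\Big).$$

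Substituting $\tau^4\asymp\sqrt\kappa/(1+\log\kappa)$ proves the upper bound. The lower bound is Theorem 5.1 with $g=0$. ∎

Finally, we show that equal spacing gives a larger exponent.

**Theorem 5.3.** *Let $S\subset\{0,\dots,n-1\}$ be an arithmetic progression with $s$ terms and difference $h$. Then*

$$\mathcal E_n(S)\gtrsim\frac1n\Big(\frac\kappa h+\sqrt{\kappa h}\Big),$$

*and this already holds on the problems (4.1) for each fixed $g\ge0$. The reverse inequality holds, up to a constant, if $S$ ends at $n-1$ and $(s-1)h\le n/2-1$. The minimum of $\mathcal E_n(S)$ over progressions with $s$ terms is of order $\kappa^{2/3}/n$.*

*Proof.* Let $k_*=\min S$, and note that $h\le2\kappa\lesssim\min\{s,L\}$. Put

$$\chi(k)=\Big(1-\frac{\operatorname{dist}(k,[k_*,k_*+sh])}{sh}\Big)_+.$$

Since $sh\ge L$, Lemma 4.3(i) gives $\mathcal N(\chi)\lesssim sh$. Lemma 4.1 then gives $\mathcal E_n(S)\gtrsim1/(sh)=\kappa/(nh)$. For $h=1$, this is the whole lower bound.

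For $h\ge2$, let $\zeta=e^{2\pi\mathrm i/h}$ and $\xi^k=\chi(k)\zeta^{k-k_*}/(1-\zeta)\in\mathbb C=\mathbb R^2$. Then

$$\nabla\xi^k=\zeta^{k-k_*}\Big(\chi(k)+\frac{\zeta\nabla\chi(k)}{1-\zeta}\Big),\qquad|\xi^i-\xi^j|^2=\frac{(\chi(i)-\chi(j))^2+\chi(i)\chi(j)|1-\zeta^{i-j}|^2}{|1-\zeta|^2}.$$

We have $|\nabla\chi|\le1/(sh)$ and $|1-\zeta|\asymp1/h$. The first identity shows that $\nabla\xi=1$ on $S$, $|\nabla\xi|\lesssim1$, and $|\nabla^2\xi|\lesssim1/h$. Put $t=|i-j|$. By the second identity, increasing both indices by one changes $|\xi^i-\xi^j|^2$ by at most a constant times

$$\min\{h/s,\ t/s^2\}+(h/s)\min\{1,t^2/h^2\}\lesssim\min\{1,t^2/h^2\}.$$

Thus (4.4) holds with $\Gamma\lesssim n/h^2$ and $NL\lesssim sh$. Lemmas 4.2 and 4.1 give $\mathcal E_n(S)\gtrsim\sqrt{h/(ns)}=\sqrt{\kappa h}/n$.

For the reverse inequality, use the pattern $\{0,h\}$ with $N=s-1$. Then

$$\|Q(i_p)\|\le h\sum_{k=i_p}^{i_p+h-1}\|\nabla^2z^k\|,$$

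so $\sum_p\|Q(i_p)\|^2\lesssim Kh^3$ by (3.1). Lemma 3.2 gives the assertion, since $h\lesssim\sqrt{\kappa h}$.

Lastly, $\kappa/h+\sqrt{\kappa h}\ge\kappa^{2/3}$ for all $h$. This order is attained with $h=\lfloor\kappa^{1/3}\rfloor$ if $\kappa\ge8$, and with $S=\{0,\dots,s-1\}$ otherwise. ∎

The examples above depend on $n$ and $S$, so the lower bounds do not cover indices drawn at random or selected after inspecting the run. We do not know whether the logarithmic factor in Theorem 5.2 is necessary, and we have not determined the optimal order for $\kappa>n^{1/3}$.
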